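# Optimal regret at almost every parameter for linear bandits with arbitrary i.i.d. contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits in which each round offers $K$ feature vectors drawn from an arbitrary unknown distribution. The optimal instance-dependent regret is understood for finitely many contexts. Beyond that case, fast rates have required gap, margin or diversity conditions. We remove these conditions. For every context distribution and Lebesgue-almost every parameter, we determine the optimal order of the regret, and we attain it with a single algorithm. This order is never more than logarithmic. It is bounded exactly when the optimal features span the space and an inverse-gap moment is finite. For discrete contexts, finite Shannon entropy guarantees the moment condition, and no weaker condition on the probabilities does. Every unbounded, sublinear, concave function of $\ln T$ also occurs as an optimal order.

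## 1 Introduction

Recommender systems and adaptive trials choose among a few options whose features change from one user to the next. The linear contextual bandit is the basic model for such decisions. Its worst-case regret after $T$ rounds grows like $\sqrt T$, up to logarithms [1]. On a fixed problem much less is often possible, and a central question is how much less.

**Known regimes.** Hao, Lattimore and Szepesvári [2] answered this question for finitely many contexts. The optimal regret is then at most logarithmic, and it is bounded if the features of the optimal arms span the space. They left the asymptotics for continuous context spaces open.

Papini et al. [3] showed that the spanning condition characterizes bounded regret when the suboptimality gaps are bounded away from zero. Without a minimum gap, logarithmic bounds rest on assumptions about the context distribution, typically a margin condition together with a diversity condition [4–6].

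**Objective and obstacles.** We want the optimal order of the regret for an arbitrary context distribution. There are three obstacles.

First, an estimate of the parameter ranks two arms incorrectly on a wedge of contexts. With infinitely many contexts, this wedge can have positive probability however small the estimation error is. Its total cost depends on how its probability shrinks.

Second, optimal play may reveal nothing about some directions. Logarithmic exploration estimates those directions only coarsely, while the gaps may be arbitrarily small.

Third, a policy can be tuned to particular parameters, and the difficulty of the problem can vary wildly between nearby parameters. A minimax or Bayesian lower bound is then driven by rare hard parameters and misses the typical behavior.

**Verified Greedy.** Our algorithm, Verified Greedy (VG), plays the greedy arm whenever that arm is nearly optimal throughout an enlarged confidence ellipsoid. When this test fails, it requests one exploratory sample. The test uses high-probability confidence bounds, but the greedy choice uses a point estimate. Mistakes inside the wedge therefore do not pay an extra logarithm.

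### 1.1 Contributions

We show that the optimal order of the regret at almost every parameter $\theta$ is

$$
1+\Psi_T(\theta)+\mathbf 1\{\text{the optimal features do not span}\}\,\ln T,
$$

where $\Psi_T$ is the regularized inverse gap defined in (2). VG attains this order without knowing the context distribution (Theorem 1). No consistent policy improves the order on a set of positive measure, even if it knows the distribution (Theorem 2).

It follows that $O(\ln T)$ regret is attainable almost everywhere for every context distribution. We also obtain a necessary and sufficient condition for bounded regret that needs no minimum gap (Corollary 1). Finally, we identify finite entropy as the exact threshold for discrete contexts, and we construct problems with optimal orders such as $\ln\ln T$ and $\sqrt{\ln T}$.

### 1.2 Outline

Section 2 introduces the model. Section 3 presents the algorithm and the main results. Section 4 studies $\Psi_T$, and Section 5 develops the regret analysis. Section 6 discusses related work, Section 7 gives examples, and Section 8 concludes. The longer proofs are in Appendix A.

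## 2 Model description

### 2.1 Linear bandits with i.i.d. contexts

A context is a tuple $X=(x_1,\dots,x_K)$ of vectors in the Euclidean unit ball of $\mathbb R^d$. Its law $P$ is arbitrary, except that we assume no direction is redundant:

$$
\Sigma:=\frac1K\sum_{a=1}^K\mathbb E[x_ax_a^\top]\succ0. \tag{1}
$$

In round $t$ the learner sees an independent context $X_t=(x_{t,1},\dots,x_{t,K})$ with law $P$ and picks an arm $A_t$. It observes $\langle x_{t,A_t},\theta\rangle$ plus independent $N(0,1)$ noise. The parameter $\theta\in\mathbb R^d$ is unknown. Write

$$
h_X(\theta)=\max_a\langle x_a,\theta\rangle,\qquad h(\theta)=\mathbb E\,h_X(\theta),\qquad \Delta_a(\theta)=h_X(\theta)-\langle x_a,\theta\rangle .
$$

Let $r_t(\theta)$ be the expected gap of the arm played in round $t$. The regret is $R_T(\theta)=\sum_{t\le T}r_t(\theta)$. For any policy it is continuous in $\theta$, because the law of a finite history is continuous in total variation.

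"Almost every $\theta$" refers to Lebesgue measure. We write $|v|$ for the Euclidean norm and $\|v\|_G^2=v^\top Gv$.

### 2.2 Two sources of difficulty

Call $\theta$ *tie-free* if, almost surely, all optimal arms have the same feature vector $x^*$. For such $\theta$, put $z_a=x_a-x^*$. The smallest gap $\gamma(X)=\min\{\Delta_a:z_a\ne0\}$ lies in $(0,\infty]$ almost surely, but it need not be bounded away from zero.

Near-ties are measured by

$$
\Psi_T(\theta)=\mathbb E\max_a\frac{|z_a|^2}{\Delta_a+|z_a|/\sqrt T},\qquad
\Psi_\infty(\theta)=\mathbb E\max_a\frac{|z_a|^2}{\Delta_a}, \tag{2}
$$

with $0/0=0$. Note that $\Psi_T\uparrow\Psi_\infty$.

The information provided by optimal play is described by $V(\theta)$, the smallest subspace that contains $x^*$ almost surely. Let $\Pi$ be the orthogonal projection onto it. We call a tie-free $\theta$ *regular* if there is a $\beta>0$ such that

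$$
\Delta_a\ge\beta\,|(I-\Pi)x_a|\quad\text{for all }a,\text{ almost surely.} \tag{3}
$$

At a regular parameter, constant accuracy suffices in the directions that optimal play does not reveal. The next lemma shows that this is the typical situation.

**Lemma 1.** *The subspaces $V(\theta)$, for tie-free $\theta$, form a countable family. Almost every $\theta$ is regular.*

*Proof.* For a fixed context, ties between distinct features occur on finitely many hyperplanes. By Fubini's theorem, almost every $\theta$ is tie-free.

Let $\mu$ be the law of the feature of a uniformly chosen arm, and let $W$ be the span of $d$ independent draws from $\mu$. The vector $x^*$ falls outside any given proper subspace of $V(\theta)$ with positive probability. Hence $d$ independent copies of $x^*$ span $V(\theta)$ with positive probability. The law of $x^*$ is at most $K\mu$, so $\mathbb P(W=V(\theta))>0$. The law of $W$ does not depend on $\theta$ and has countably many atoms. This proves the first claim.

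If $V(\theta)=\mathbb R^d$, then (3) is trivial. Fix a proper subspace $V$ in the family. Let $F_V$ be the closed set of parameters for which, almost surely, some optimal feature lies in $V$. For $\theta\in F_V$ and $u\in V^\perp$,

$$
\theta+u\in F_V\iff \langle x_a,u\rangle\le\Delta_a(\theta)\ \text{ for all }a,\text{ almost surely.}
$$

Thus every slice $F_V\cap(\theta+V^\perp)$ is convex, and its boundary is null in $\theta+V^\perp$. By Fubini's theorem, for almost every $\theta\in F_V$ the slice contains a ball of some radius $\beta>0$ around $\theta$. Applying the display to a countable dense subset of this ball gives (3) whenever $V(\theta)=V$. ∎

## 3 Verified Greedy

### 3.1 Algorithm description

Episode $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$. Each round is a *probe*, a *greedy round* or a *fallback*. The data from these three kinds of rounds are kept separate.

- Let $m_t$ be the number of probes before round $t$. Let $S_m$ and $\phi_m$ be the Gram matrix $\sum xx^\top$ and the least-squares estimate from the first $m$ probes.
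- Let $G_k$ and $\tilde\theta_k$ be the Gram matrix and the least-squares estimate from the greedy rounds of episode $k-1$. Both are zero if there are no such rounds.
- Fallbacks are passed to a copy of OFUL [1], restarted in each episode with horizon $2^k$.

We use only one property of OFUL [1, Thm. 3]. If $|\theta|\le1$, its expected regret over at most $n$ adaptively chosen action sets in the unit ball is $O(d\sqrt n\ln(2n))$.

Non-unique minimizers are resolved by least norm, and ties between arms by index. Set

$$
b_k=\sqrt{2d+12k},\qquad \eta_k=(k+1)2^{-k/2}.
$$

**Algorithm 1 (VG), round $t$ of episode $k$.**

1. If a probe was requested in round $t-1$, play a uniformly random arm and end the round.
2. If $S_{m_t}$ is singular, go to step 4. Otherwise set $\rho_t=b_k/\sqrt{\lambda_{\min}(S_{m_t})}$ and
$$
\hat\theta_t=\operatorname*{argmin}_{|\lambda-\phi_{m_t}|\le\rho_t}\|\lambda-\tilde\theta_k\|_{G_k},\qquad
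\Lambda_t=\frac1{128}\Bigl(\frac{I}{\rho_t^2}+\frac{G_k}{b_k^2}\Bigr).
$$
3. Let $y_t$ be the feature in $X_t$ that maximizes $\langle\cdot,\hat\theta_t\rangle$. If
$$
\max_a\Bigl(\langle x_{t,a}-y_t,\hat\theta_t\rangle+\|x_{t,a}-y_t\|_{\Lambda_t^{-1}}\Bigr)\le\eta_k, \tag{4}
$$
play $y_t$ and end the round. This is a greedy round.
4. Let OFUL choose the arm. If $m_t<\sqrt t$, request a probe.

Test (4) says that $y_t$ is within $\eta_k$ of optimal for every parameter in the ellipsoid

$$
\mathcal E_t=\{\lambda:\|\lambda-\hat\theta_t\|_{\Lambda_t}\le1\}.
$$

### 3.2 Regret upper bound

For tie-free $\theta$, define

$$
\Gamma_T(\theta)=1+\Psi_T(\theta)+\mathbf 1\{V(\theta)\ne\mathbb R^d\}\ln T .
$$

**Theorem 1.** *For every $P$, VG has the following properties.*

*(a) For every regular $\theta$, and hence for almost every $\theta$, there is a constant $C=C(P,\theta)$ such that $R_T(\theta)\le C\,\Gamma_T(\theta)$ for all $T\ge1$.*

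*(b) For all $|\theta|\le1$ and $T\ge2$, we have $R_T(\theta)\le C' d\sqrt T\ln T$, where $C'$ is an absolute constant.*

Section 5 bounds the contributions of the different kinds of rounds. Appendix A.1 combines them.

### 3.3 Regret lower bound

Call a policy *consistent* if for almost every $\lambda$ there is an $\alpha\in(0,1)$ with $R_T(\lambda)=O(T^\alpha)$. This is weaker than the usual requirement of subpolynomial regret at every parameter.

**Theorem 2.** *Fix $P$ and a policy, which may depend on $P$.*

*(a) For almost every $\theta$ with $\Psi_\infty(\theta)=\infty$, we have $\limsup_T R_T(\theta)/\Psi_T(\theta)\ge c_d$. The constant $c_d>0$ depends only on $d$.*

*(b) If the policy is consistent, then $\liminf_T R_T(\theta)/\ln T>0$ for almost every $\theta$ with $V(\theta)\ne\mathbb R^d$.*

The proof is in Appendix A.2.

The function $h$ is convex. By Alexandrov's theorem [7, Sec. 6.4], it has a second-order Taylor expansion at almost every $\theta$. We denote the Hessian in this expansion by $\nabla^2h(\theta)$.

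**Corollary 1.** *For every $P$, the order $\Gamma_T$ is optimal almost everywhere. That is, VG has regret $O(\Gamma_T)$ almost everywhere, and no consistent policy has $1+R_T=o(\Gamma_T)$ on a set of positive measure. At almost every $\theta$, exactly one of the following holds.*

1. *$V(\theta)=\mathbb R^d$ and $\Psi_\infty(\theta)<\infty$. Then $\Gamma_T$ is bounded.*
2. *$V(\theta)\ne\mathbb R^d$ or $\nabla^2h(\theta)\neq0$. Then $\Gamma_T=\Theta(\ln T)$.*
3. *Neither condition holds. Then $\Gamma_T\to\infty$ and $\Gamma_T=o(\ln T)$.*

*Proof.* The three cases follow from Lemma 3 below. The upper bound is Theorem 1(a). If $V(\theta)\neq\mathbb R^d$, the lower bound is Theorem 2(b). If $V(\theta)=\mathbb R^d$, it is Theorem 2(a) when $\Psi_\infty=\infty$, and it is trivial otherwise. ∎

### 3.4 Discussion

**Conditions.** Theorem 1(a) is a pointwise statement, and it recovers the familiar rates. A tie-free parameter with a minimum gap is regular and has $\Psi_\infty<\infty$. If $V(\theta)=\mathbb R^d$ and $P(\gamma\le\varepsilon)=O(\varepsilon^\alpha)$, the bound is $O(\ln T)$ for $\alpha=1$ and $O(1)$ for $\alpha>1$.

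**The null sets.** Theorem 2(a) cannot hold everywhere, since the policy that always acts optimally for $\theta_0$ has no regret at $\theta_0$. Logarithmic regret cannot be attained everywhere either; see Proposition 3.

**Finitely many arms.** Lemma 1 uses $K<\infty$. If the action set is the whole unit ball and $d\ge2$, gaps near the optimal action are quadratic in the distance to $V(\theta)$, and (3) fails.

**What is not determined.** We identify the order of the regret but not its leading constant. The lower bound in Theorem 2(a) holds along a sequence of horizons that may depend on $\theta$.

## 4 The regularized inverse gap

We relate $\Psi_T$ to the second differences of $h$. For tie-free $\theta$, let

$$
\ell_\theta(\varepsilon)=\mathbb E\max_a\bigl(\varepsilon|z_a|-\Delta_a\bigr),\qquad
J_X(\theta,w)=h_X(\theta+w)+h_X(\theta-w)-2h_X(\theta),
$$

and let $J=\mathbb EJ_X$. The quantity $J_X$ is the sum of the two nonnegative terms $\max_a(\pm\langle z_a,w\rangle-\Delta_a)$. Therefore

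$$
\max_a\bigl(|\langle z_a,w\rangle|-\Delta_a\bigr)\le J_X(\theta,w)\le2\max_a\bigl(|w||z_a|-\Delta_a\bigr). \tag{5}
$$

The next lemma expresses $\Psi_T$ through the losses at the statistical scales $t^{-1/2}$. Its proof is in Appendix A.3.

**Lemma 2.** *For tie-free $\theta$,*

$$
\frac1{4K}\sum_{t\le T}\ell_\theta(t^{-1/2})\le\Psi_T(\theta)\le8+16\sum_{t\le T}\ell_\theta\bigl(\tfrac12t^{-1/2}\bigr).
$$

**Lemma 3.** *For almost every $\theta$, we have $\Psi_T=\Theta(\ln T)$ if $\nabla^2h(\theta)\ne0$, and $\Psi_T=o(\ln T)$ otherwise.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Since $|z|\le\sqrt d\max_i|\langle z,\mathbf e_i\rangle|$, inequality (5) gives

$$
\tfrac12\sup_{|w|=\varepsilon}J(\theta,w)\le\ell_\theta(\varepsilon)\le\sum_{i=1}^dJ(\theta,\sqrt d\,\varepsilon\,\mathbf e_i).
$$

Almost everywhere, $J(\theta,w)=w^\top\nabla^2h(\theta)w+o(|w|^2)$. So $\ell_\theta(\varepsilon)$ is $\Theta(\varepsilon^2)$ if the Hessian is nonzero, and $o(\varepsilon^2)$ otherwise. Now apply Lemma 2. ∎

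Although $\Psi_\infty$ can be infinite on a dense set, $\Psi_T$ is stable at scale $T^{-1/2}$. This lets the lower bound compare neighboring parameters. The proof is in Appendix A.4.

**Lemma 4.** *If $\theta$ and $\theta'$ are tie-free and $|\theta-\theta'|\le T^{-1/2}$, then $\Psi_T(\theta')\le12\,\Psi_T(\theta)$.*

## 5 Proof of the regret bounds

In Sections 5.1–5.4 we fix a regular $\theta$ and write $V=V(\theta)$. The constants $c,C>0$, and the meaning of "large $k$", may depend on $P$ and $\theta$.

### 5.1 Bounding the estimation errors

Let $\chi_k=\|\tilde\theta_k-\theta\|_{G_k}$. The rewards from greedy rounds are not used before the next episode. We may generate their noise from a separate sequence, which is then independent of the design of that episode. Given the design, $\chi_k^2$ is chi-square with at most $d$ degrees of freedom. Hence

$$
\mathbb P(\chi_k\ge s)\le2^{d/2}e^{-s^2/4}. \tag{6}
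$$

Call round $t$ of episode $k$ *good* if the following conditions hold.

- **(G1)** $\chi_k\le b_k$, and $|\phi_{m_t}-\theta|\le\rho_t$ if $S_{m_t}$ is invertible.
- **(G2)** Either $m_t<C_0k$, or $\lambda_{\min}(S_{m_t})\ge c_0m_t$.
- **(G3)** $G_k\succeq c_02^k\Pi$.

All three conditions are determined before $X_t$ is drawn. We record their consequences.

Suppose that (G1) holds and $S_{m_t}$ is invertible, and put $e_t=\hat\theta_t-\theta$. Then $\theta$ is feasible in step 2. It follows that $|e_t|\le2\rho_t$ and $\|e_t\|_{G_k}\le2\chi_k$, so $\|e_t\|_{\Lambda_t}\le1/4$. Consequently,

$$
\theta,\ \theta\pm3e_t\in\mathcal E_t,\qquad\text{and}\qquad
|\lambda-\theta|\le14\rho_t,\quad\|\lambda-\theta\|_{G_k}\le14b_k\quad\text{for all }\lambda\in\mathcal E_t. \tag{7}
$$

If (G3) also holds, then

$$
|\Pi(\lambda-\theta)|\le\delta_k:=14\,b_k(c_02^k)^{-1/2}=o(\eta_k)\quad\text{for all }\lambda\in\mathcal E_t. \tag{8}
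$$

Finally, under (G2), every $\varepsilon>0$ has a constant $C_\varepsilon$ such that, for $k\geq1$,

$$
m_t\ge C_\varepsilon k\ \Longrightarrow\ S_{m_t}\text{ is invertible and }\rho_t<\varepsilon. \tag{9}
$$

**Lemma 5.** *For suitable $c_0$ and $C_0$, episode $k$ contains a round that is not good with probability at most $C4^{-k}$. For every parameter, regular or not, (G1) holds throughout episode $k$ with probability at least $1-3\cdot4^{-k}$.*

The proof is in Appendix A.5.

### 5.2 Bounding the number of fallbacks

Let $N_T$ be the expected number of fallbacks up to round $T$.

**Lemma 6.** $N_T\le C\bigl(1+\mathbf 1\{V\ne\mathbb R^d\}\ln T\bigr)$.

*Proof.* Consider a good round that is not a probe, with $k$ large and $S_{m_t}$ invertible. Suppose that $V=\mathbb R^d$ or $\rho_t\le\beta/28$. By (7), every $\lambda\in\mathcal E_t$ satisfies $|(I-\Pi)(\lambda-\theta)|\le\beta/2$. Together with (3) and (8), this gives

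$$
-\tfrac32\Delta_a-2\delta_k\le\langle z_a,\lambda\rangle\le-\tfrac12\Delta_a+2\delta_k\qquad\text{for all }a\text{ and }\lambda\in\mathcal E_t .
$$

Taking $\lambda=\hat\theta_t$ shows that $y_t$ has gap at most $4\delta_k$. Applying the display again gives $\langle x_{t,a}-y_t,\lambda\rangle\le10\delta_k\le\eta_k$ on $\mathcal E_t$. So test (4) is passed.

If $V=\mathbb R^d$, then (G3) implies that a greedy round has already occurred, so $S_{m_t}$ is invertible. In this case no good round with large $k$ is a fallback.

If $V\neq\mathbb R^d$, then by (9) such a fallback requires $m_t<Ck<\sqrt t$. It is therefore followed by a probe, which increases $m_t$. There are at most $C(1+\ln T)$ such fallbacks up to round $T$.

By Lemma 5, the expected number of rounds that are not good is at most $C\sum_k2^k4^{-k}<\infty$. ∎

### 5.3 Bounding the number of unsafe rounds

Define

$$
\mathcal U=\bigl\{u\in V^\perp:\ |\langle x_a,u\rangle|\le\Delta_a/2\text{ for all }a,\text{ almost surely}\bigr\}.
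$$

Call a good round that reaches step 3 *safe* if $(I-\Pi)e_t\in\mathcal U$, and *unsafe* otherwise.

An unsafe error might affect the greedy choice only on very rare contexts, and so go unnoticed for a long time. The enlarged ellipsoid prevents this. The test also sees the tripled error, which is visible on a set of contexts whose probability is bounded below.

**Lemma 7.** *The expected number of unsafe rounds up to round $T$ is at most $C(1+N_T)$.*

The proof is in Appendix A.6.

### 5.4 Bounding the regret of safe rounds

**Lemma 8.** *The expected regret of the safe greedy rounds up to round $T$ is at most $C\,\Psi_T(\theta)$.*

*Proof.* If such a round plays an arm $a$ with $z_a\ne0$, then

$$
\Delta_a\le\langle z_a,e_t\rangle\le\Delta_a/2+|z_a||\Pi e_t| .
$$

By (G3) and $\|e_t\|_{G_k}\le2\chi_k$, we have $|\Pi e_t|\le C\chi_k/\sqrt t$. Hence $\chi_k\ge c\sqrt t\,\Delta_a/|z_a|$. The context $X_t$ is independent of $\chi_k$, so (6) bounds the regret by

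$$
C\,\mathbb E\sum_{a:z_a\ne0}\sum_{t\le T}\Delta_a e^{-ct\Delta_a^2/|z_a|^2}
\le C\,\mathbb E\sum_{a:z_a\neq0}\min\Bigl(\Delta_aT,\frac{|z_a|^2}{\Delta_a}\Bigr).
$$

The minimum is at most the geometric mean $|z_a|\sqrt T$. It is therefore at most $2|z_a|^2/(\Delta_a+|z_a|/\sqrt T)$. ∎

### 5.5 Bounding the regret from below

Both parts of Theorem 2 start from a standard two-point inequality, applied round by round as in [8].

**Lemma 9.** *For any policy and any $\theta,\lambda$,*

$$
r_t(\theta)+r_t(\lambda)\ge\frac12\exp\Bigl(-\frac12\sum_{s<t}\mathbb E_\theta\langle x_{s,A_s},\theta-\lambda\rangle^2\Bigr)\,
\mathbb E\min_a\bigl(\Delta_a(\theta)+\Delta_a(\lambda)\bigr).
$$

*In particular, $r_t(\theta+w)+r_t(\theta-w)\ge J(\theta,w)/15$ whenever $|w|\le t^{-1/2}$.*

*Proof.* Let $Q$ and $Q'$ be the laws of the history before round $t$ under $\theta$ and $\lambda$. By the chain rule, the exponent in the statement is $-\mathrm{KL}(Q,Q')$. The Bretagnolle–Huber inequality [9, Lem. 2.6] states that $\int\min(dQ,dQ')\ge\frac12e^{-\mathrm{KL}(Q,Q')}$. Given the history, the new context and the chosen arm have the same law under both parameters. This proves the first claim.

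For the pair $\theta\pm w$, the divergence is at most $2$ and the minimum equals $J_X(\theta,w)$. ∎

To prove Theorem 2(a), we average this inequality around the density points of a set on which the policy is assumed to do too well. We stop the sum over $t$ when $\Psi_t(\theta)$ reaches a level $M$. With this parameter-dependent horizon, rare hard parameters cannot dominate the average. Lemma 4 makes the stopping rules of neighboring parameters comparable.

## 6 Related work

**Instance-optimal regret.** The logarithmic lower bound for structured problems goes back to Graves and Lai [10], and Theorem 2(b) uses their kind of alternative. For linear bandits with finitely many contexts, matching algorithms are given in [2, 11]. These works obtain exact constants, which we do not. In their setting $\Psi_T$ is bounded at every tie-free parameter.

**Margin and diversity conditions.** Goldenshluger and Zeevi showed how a margin exponent governs the minimax regret [12]. They proved logarithmic minimax bounds under margin and diversity assumptions [4]. Greedy policies are analyzed under distributional conditions in [5, 6], and a related margin analysis for stochastic control appears in [13].

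Our separation of a coarse exploratory estimate from a precise greedy one follows [4]. Exploration triggered by a data-dependent check appears in [5, 14].

**Bounded regret.** Conditions for bounded regret are known for finite-armed structured bandits [8, 15, 16], for greedy learning in finite partial monitoring [17], and for contextual problems with a minimum gap [2, 3]. Propositions 1 and 2 show that the spanning condition of [2, 3] is no longer sufficient once the gap is removed, even for two arms in the plane.

**Almost-everywhere statements.** Lower bounds outside a null set are classical in estimation and coding [18, 19]. Alexandrov's theorem is a known source of generic quadratic growth in optimization [20]. The entropy condition in Proposition 1 is the one in the Stein–Weiss lemma on sums of weak-$L^1$ functions [21].

Averaging gap-dependent bounds over a smooth prior gives Bayesian regret of order $\ln^2T$, and this is tight for ordinary bandits [22, 23]. The Bayesian order can thus be strictly larger than the order at almost every parameter.

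## 7 Examples

Our constructions use $d=K=2$ and contexts $(v,-v)$, where $v$ is a random unit vector that is not confined to a line. We call these *symmetric problems*. At every tie-free $\theta$ they satisfy $V(\theta)=\mathbb R^2$ and

$$
\Psi_T(\theta)=2\,\mathbb E\frac1{|\langle v,\theta\rangle|+T^{-1/2}}. \tag{10}
$$

### 7.1 When spanning suffices

**Proposition 1.** *Let $(p_i)$ be a finite or countable probability vector.*

*(a) Suppose that $\sum_ip_i\ln(1/p_i)<\infty$. For every discrete $P$ with these masses, VG has bounded regret at almost every $\theta$ with $V(\theta)=\mathbb R^d$.*

*(b) Suppose that $\sum_ip_i\ln(1/p_i)=\infty$. There is a symmetric problem with these masses in which every policy has unbounded regret at almost every $\theta$.*

The proof is in Appendix A.7. Part (a) applies whenever the context is a function of an integer vector $Z$ with $\mathbb E\ln(1+|Z|)<\infty$, since such a vector has finite entropy. The gaps may accumulate at zero for every parameter.

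### 7.2 When the regret is between bounded and logarithmic

**Proposition 2.** *Let $f:[0,\infty)\to[0,\infty)$ be concave, with $f(L)\to\infty$ and $f(L)/L\to0$ as $L\to\infty$. There is a symmetric problem with countably many contexts in which $\Gamma_T(\theta)=\Theta(f(\ln T))$ for almost every $\theta$.*

The construction, in Appendix A.8, mixes finer and finer grids of directions. By Theorems 1 and 2(a), VG attains the order $f(\ln T)$, and no policy improves it on a set of positive measure.

### 7.3 The exceptional parameters

**Proposition 3.** *Consider a symmetric problem whose atoms $v_i$ are dense in the circle, and let $0<g(T)=o(\sqrt T)$. For every policy, the set of $\theta$ with $R_T(\theta)=O(g(T))$ is meagre.*

*Proof.* This set is the union of the closed sets $F_n=\{\theta:R_T(\theta)\le ng(T)\text{ for all }T\ge n\}$. Suppose that some $F_n$ contains an open ball. The ball contains a point $\theta_0$ orthogonal to some atom $v_i$, of mass $p_i>0$.

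For $w=v_i/\sqrt T$ we have $J(\theta_0,w)\ge2p_i/\sqrt T$. Summing Lemma 9 over $t\le T$ gives

$$
R_T(\theta_0+w)+R_T(\theta_0-w)\ge2p_i\sqrt T/15 .
$$

For large $T$ both points lie in $F_n$, which is a contradiction. ∎

With masses $p_i=2^{-i}$, the same problem has bounded regret at almost every parameter, by Proposition 1.

## 8 Conclusion

At almost every parameter, the regret of a linear contextual bandit has two sources. Directions that optimal play does not reveal cost order $\ln T$. Near-ties cost order $\Psi_T$, which ranges from bounded to logarithmic. One algorithm attains the sum of these orders for every context distribution, and no consistent policy improves on it on a set of positive measure. Gap, margin and diversity conditions are therefore not needed for logarithmic regret outside a null set of parameters.

## A Remaining proof details

### A.1 Proof of Theorem 1

**Part (a).** Each round costs at most $2|\theta|$. A round that is not a safe greedy round is of one of four kinds: not good, a fallback, a probe, or unsafe.

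By Lemma 5, the expected number of rounds that are not good is finite. Every probe follows a fallback, so Lemmas 6 and 7 bound the expected number of the other three kinds by $C(1+\mathbf 1\{V\neq\mathbb R^d\}\ln T)$. Adding Lemma 8 proves the claim.

**Part (b).** Under (G1), a greedy round costs at most $\eta_k$, because $\theta\in\mathcal E_t$. These rounds contribute at most

$$
\sum_{2^k\le T}2^k\eta_k=O(\sqrt T\ln T).
$$

By Lemma 5, the episodes in which (G1) fails contribute $O(1)$. There are at most $\sqrt T+1$ probes. The fallbacks of episode $k$ contribute $O(d2^{k/2}(k+1))$ by the guarantee for OFUL. Summing over the episodes completes the proof. ∎

### A.2 Proof of Theorem 2

**Part (a).** Let $w_t$ be uniform on the ball of radius $t^{-1/2}$. Put $q=\mathbb P(\langle w_1,\mathbf e_1\rangle\ge1/2)>0$, which depends only on $d$.

Suppose that $\Psi_\infty=\infty$ and $\limsup_TR_T/\Psi_T<c$ on a set of positive measure. We show that $c\ge q/23040$.

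There are a constant $C_1$ and a bounded measurable set $F$ of tie-free parameters, of measure $|F|>0$, such that

$$
\Psi_\infty(\lambda)=\infty\quad\text{and}\quad R_T(\lambda)\le c\,\Psi_T(\lambda)+C_1\qquad\text{for all }\lambda\in F,\ T\ge1. \tag{11}
$$

By the Lebesgue density theorem, there are $t_0$ and $F_0\subseteq F$ with $|F_0|\ge|F|/2$ such that

$$
\mathbb P(\theta+w_t\notin F)\le q/4\qquad\text{for all }\theta\in F_0,\ t\ge t_0 .
$$

*One round.* Fix $\theta\in F_0$, $t\ge t_0$, a context and an arm $a$. With probability at least $q/2$ over $w_t$, both $\theta\pm w_t$ lie in $F$ and $\langle z_a,w_t\rangle\ge\frac12t^{-1/2}|z_a|$.

Apply this to the arm that attains the maximum in the definition of $\ell_\theta(\frac12t^{-1/2})$, and average over the context. By (5), Lemma 9 and the symmetry of $w_t$,

$$
\frac q2\,\ell_\theta\bigl(\tfrac12t^{-1/2}\bigr)
\le\mathbb E\bigl[\mathbf 1\{\theta\pm w_t\in F\}J(\theta,w_t)\bigr]
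\le30\,\mathbb E\bigl[\mathbf 1\{\theta+w_t\in F\}\,r_t(\theta+w_t)\bigr]. \tag{12}
$$

*Stopping.* For $M\ge2$ and $\lambda\in F$, let

$$
\tau_M(\lambda)=\max\{T:\Psi_T(\lambda)\le M\}.
$$

This is well defined and finite, since $\Psi_1\le2$ and $\Psi_T\uparrow\infty$. If $t\le\tau_M(\theta)$ and $\theta+w_t\in F$, then Lemma 4 gives $t\le\tau_{12M}(\theta+w_t)$.

Sum (12) over $t_0\le t\le\tau_M(\theta)$ and integrate over $F_0$. For each $t$ and $w_t$, substitute $\lambda=\theta+w_t$. Using (11), we obtain

$$
\int_{F_0}\sum_{t=t_0}^{\tau_M(\theta)}\ell_\theta\bigl(\tfrac12t^{-1/2}\bigr)\,d\theta
\le\frac{60}q\int_FR_{\tau_{12M}(\lambda)}(\lambda)\,d\lambda
\le\frac{60}q\,|F|\,(12cM+C_1).
$$

Each summand on the left is at most $1$, and $\Psi_{\tau_M(\theta)+1}(\theta)>M$. By Lemma 2, the left side is therefore at least

$$
\frac{|F|}2\Bigl(\frac{M-8}{16}-t_0\Bigr).
$$

Dividing by $M$ and letting $M\to\infty$ gives $c\ge q/23040$. So $c_d=q/30000$ has the stated property.

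**Part (b).** Let $\mathcal N$ be the null set on which the bound in the definition of consistency fails. By Lemma 1 and Fubini's theorem, almost every $\theta$ with $V=V(\theta)\ne\mathbb R^d$ is regular and satisfies $\theta+u\notin\mathcal N$ for almost every $u\in V^\perp$. Here we use that only countably many subspaces $V$ occur. Fix such a $\theta$.

The set of $u\in V^\perp$ with $\mathbb E\max_a(\langle x_a,u\rangle-\Delta_a(\theta))>0$ is open. By (1) and scaling, it is nonempty. Choose $u$ in this set with $\lambda=\theta+u\notin\mathcal N$.

With positive probability, the feature that is optimal under $\theta$ is suboptimal under $\lambda$. Hence

$$
\kappa:=\mathbb E\min_a\bigl(\Delta_a(\theta)+\Delta_a(\lambda)\bigr)>0 .
$$

By (3) and $|x_a|\le1$, we have $\langle x_a,u\rangle^2\le|u|^2\Delta_a(\theta)/\beta$. Summing Lemma 9 over $t\le T$ gives

$$
R_T(\theta)+R_T(\lambda)\ge\frac{\kappa T}2\exp\Bigl(-\frac{|u|^2R_T(\theta)}{2\beta}\Bigr).
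$$

Since $R_T(\lambda)=O(T^\alpha)$ for some $\alpha\in(0,1)$, it follows that $\liminf_TR_T(\theta)/\ln T\ge2\beta(1-\alpha)/|u|^2$. ∎

### A.3 Proof of Lemma 2

Fix a context and an arm with $z=z_a\ne0$. Put $s=\Delta_a/|z|$ and $\psi=|z|/(s+T^{-1/2})$. The terms $|z|(t^{-1/2}-s)^+$ vanish for $t\ge s^{-2}$, so

$$
\sum_{t\le T}|z|(t^{-1/2}-s)^+\le2|z|\min(\sqrt T,1/s)\le4\psi .
$$

Summing over the arms and taking expectations gives the first inequality.

Now let $n=\min(T,\lfloor1/(16s^2)\rfloor)$. For $t\le n$ we have $s\le\frac14t^{-1/2}$, and therefore

$$
\sum_{t\le T}|z|\bigl(\tfrac12t^{-1/2}-s\bigr)^+\ge\tfrac14|z|\sqrt n .
$$

On the other hand, since $|z|\le2$,

$$
\psi\le|z|\min(\sqrt T,1/s)\le4|z|\sqrt{n+1}\le8+4|z|\sqrt n .
$$

Combine these two bounds, maximize over the arms and take expectations. This gives the second inequality. ∎

### A.4 Proof of Lemma 4

Let $\varepsilon=T^{-1/2}$. Fix a context whose optimal features under $\theta$ and $\theta'$ are $x^*$ and $y$. For a feature $x$ with gaps $\Delta(x)$ and $\Delta'(x)$ under the two parameters, let

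$$
\psi(x)=\frac{|x-x^*|^2}{\Delta(x)+\varepsilon|x-x^*|},\qquad
\psi'(x)=\frac{|x-y|^2}{\Delta'(x)+\varepsilon|x-y|}.
$$

For every $x$ we have $\Delta(x)\le\Delta'(x)+\varepsilon|x-x^*|$. Taking $x=y$ shows that $\psi(y)\ge|y-x^*|/(2\varepsilon)$.

If $|x-y|\le2|y-x^*|$, then $\psi'(x)\le|x-y|/\varepsilon\le4\psi(y)$.

Otherwise $\frac12|x-y|\le|x-x^*|\le\frac32|x-y|$. Then

$$
\Delta(x)+\varepsilon|x-x^*|\le3\bigl(\Delta'(x)+\varepsilon|x-y|\bigr),
$$

so $\psi'(x)\le12\psi(x)$. Maximizing over $x$ and taking expectations proves the lemma. ∎

### A.5 Proof of Lemma 5

**Condition (G1).** A probe is requested before its context is drawn. The probe data are therefore an initial segment of an i.i.d. sequence, with noise independent of the features. Given features with $S_m$ invertible, $\|\phi_m-\theta\|_{S_m}^2$ is chi-square with $d$ degrees of freedom.

The tail bound in (6) is at most $8^{-k}$ at $s=b_k$. A union bound over $\chi_k$ and over $1\le m\le2^{k+1}$ gives failure probability at most $3\cdot4^{-k}$. This argument does not use regularity.

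**Condition (G2).** By (1) and Hoeffding's inequality applied to each matrix entry,

$$
\mathbb P\bigl(\lambda_{\min}(S_m)<\tfrac12m\lambda_{\min}(\Sigma)\bigr)\le Ce^{-cm}.
$$

For large $C_0$, the sum over $m\ge C_0k$ is at most $C4^{-k}$.

**Condition (G3).** By monotone convergence, there is a $\kappa>0$ with

$$
\mathbb E\bigl[x^*x^{*\top}\mathbf 1\{\gamma\ge\kappa\}\bigr]\succeq\kappa\Pi .
$$

Call round $t$ *clear* if $\gamma(X_t)\ge\kappa$. Let $j=k-1$ be large, and suppose that (G1) and (G2) hold throughout episode $j$.

A clear greedy round plays $x^*$, because $\theta\in\mathcal E_t$ and $\eta_j<\kappa$.

Next we count the clear rounds that are not greedy. If a round is clear and $\rho_t<\kappa/28$, then by (7) the feature $x^*$ is uniquely optimal throughout $\mathcal E_t$, and test (4) is passed. By (9), a clear fallback thus requires $m_t<Cj<\sqrt t$. It is followed by a probe, so there are at most $Cj+1$ clear fallbacks in the episode. There are also at most $2^{(j+1)/2}+1$ probes.

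Hence all but $C2^{j/2}$ clear rounds of episode $j$ contribute $x^*x^{*\top}$ to $G_k$. Each such matrix satisfies $x^*x^{*\top}\preceq\Pi$. By Hoeffding's inequality on $V$, their sum over all clear rounds of the episode dominates $\kappa2^{j-1}\Pi$, except with probability $Ce^{-c2^j}$. Outside the exceptional events,

$$
G_k\succeq\bigl(\kappa2^{j-1}-C2^{j/2}\bigr)\Pi\succeq\kappa2^{k-3}\Pi .
$$

Take $c_0=\min(\kappa/8,\lambda_{\min}(\Sigma)/2)$, and enlarge $C$ to cover small $k$. ∎

### A.6 Proof of Lemma 7

If $V=\mathbb R^d$, no round is unsafe. Assume that $V\ne\mathbb R^d$.

The set $\mathcal U$ is closed and convex. By (3), it contains the ball of radius $\beta/2$ in $V^\perp$. It is bounded, because $u^\top\Sigma u\le|\theta|^2$ for $u\in\mathcal U$. For $u\in V^\perp$, define

$$
Z(u)=\min\Bigl\{1,\ \gamma(X),\ \max_a\bigl(3|\langle x_a,u\rangle|-\Delta_a\bigr)\Bigr\}\in[0,1].
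$$

The function $\mathbb EZ(u)$ is continuous, and it is nondecreasing along rays from the origin. If $u$ is on the boundary of $\mathcal U$ in $V^\perp$, then $\frac32u\notin\mathcal U$, so $\mathbb EZ(u)>0$.

By compactness of this boundary, there is a $p>0$ with $\mathbb EZ(u)\ge2p$ for all $u\in V^\perp\setminus\mathcal U$. For these $u$, it follows that $P(Z(u)\ge p)\ge p$.

Consider an unsafe round with large $k$, and put $u=(I-\Pi)e_t$. Both $u$ and the event that the round is unsafe are determined before $X_t$ is drawn. Suppose that $Z(u)\ge p$ for $X_t$ and that test (4) is passed.

Since $\theta\in\mathcal E_t$ and $\eta_k<p\le\gamma(X_t)$, we have $y_t=x^*$. By (7), both points $\theta\pm3e_t$ lie in $\mathcal E_t$. By (8), some arm $a$ and one of the two signs satisfy

$$
\langle x_{t,a}-y_t,\theta\pm3e_t\rangle\ge3|\langle x_{t,a},u\rangle|-\Delta_a-6\delta_k\ge p-6\delta_k>\eta_k .
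$$

This contradicts (4). Hence the round is a fallback with conditional probability at least $p$. The expected number of unsafe rounds with large $k$ is therefore at most $N_T/p$. ∎

### A.7 Proof of Proposition 1

**Part (a).** For the $i$th context, let $v_{ij}$ range over the normalized differences of its distinct features. There are at most $K^2$ of them, and

$$
\Psi_\infty(\theta)\le2\sum_{i,j}\frac{p_i}{|\langle v_{ij},\theta\rangle|}.
$$

For any ball $B$, unit vector $v$ and $p\in(0,1]$, integration along $v$ gives

$$
\int_B\min\Bigl(1,\frac p{|\langle v,\theta\rangle|}\Bigr)d\theta\le C_B\,p\bigl(1+\ln(1/p)\bigr).
$$

Thus the series with terms truncated at $1$ converges almost everywhere. Where it converges, only finitely many terms were truncated, and these terms are finite almost everywhere. So $\Psi_\infty<\infty$ almost everywhere, and Theorem 1(a) applies.

**Part (b).** Draw $v_1,v_2,\dots$ independently and uniformly from the circle. For $|\theta|=1$,

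$$
\mathbb E\min\Bigl(1,\frac{p_i}{|\langle v_i,\theta\rangle|}\Bigr)\ge\frac2\pi\int_{p_i}^1\frac{p_i}{s}\,ds=\frac2\pi\,p_i\ln(1/p_i).
$$

A sum of independent $[0,1]$-valued variables with infinite total mean diverges almost surely. By scaling and Fubini's theorem, there is a realization with distinct directions for which $\sum_ip_i/|\langle v_i,\theta\rangle|=\infty$ at almost every $\theta$.

Give the context $(v_i,-v_i)$ mass $p_i$. The claim follows from (10) and Theorem 2(a). ∎

### A.8 Proof of Proposition 2

Replacing $f(L)$ by $\min(f(L),L)$ changes nothing for large $L$. We may thus assume that $f(0)=0$ and that the right derivative satisfies $0<f'\le1$. For $j\ge1$, let

$$
L_j=\sup\bigl(\{0\}\cup\{L:f'(L)\ge2^{-j}\}\bigr)<\infty .
$$

For almost every $L$, the sum $\sum_j2^{-j}\mathbf 1\{L<L_j\}$ lies between $f'(L)$ and $2f'(L)$. Integrating gives

$$
f(L)\le\sum_j2^{-j}\min(L,L_j)\le2f(L). \tag{13}
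$$

Let $n_j=\lceil e^{L_j}\rceil+1$. To generate $v$, pick $j$ with probability $2^{-j}$. Then pick the angle of $v$ uniformly from the grid $\{\pi i/n_j:1\le i\le n_j\}$.

Fix $\theta\neq0$, and let $\omega$ be the angle of the line orthogonal to it. Up to constants depending on $|\theta|$, the quantity $|\langle v,\theta\rangle|$ equals the distance modulo $\pi$ between $\omega$ and the angle of $v$. In a grid of size $n$, the $i$th smallest of these distances lies between $(i-1)\pi/(2n)$ and $i\pi/(2n)$.

Apart from the nearest point, the contribution of grid $j$ to (10) is therefore of order

$$
2^{-j}\sum_{i=2}^{n_j}\frac1{i+n_j/\sqrt T}=\Theta\Bigl(2^{-j}\bigl(1+\min(L_j,\ln T)\bigr)\Bigr),
$$

uniformly in $j$ and $T$.

It remains to treat the nearest points. The set of $\omega$ within $1/(j^2n_j)$ of grid $j$ has measure at most $2/j^2$. By the Borel–Cantelli lemma, almost every $\omega$ lies in only finitely many of these sets, and on no grid. For such $\omega$, the nearest point of grid $j$ contributes $O(2^{-j}j^2)$ for all large $j$. Their total is bounded uniformly in $T$.

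Together with (13), this gives $\Gamma_T(\theta)=\Theta(f(\ln T))$ for almost every $\theta$. ∎
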